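# Counting the phases and covariance modes created by spike-triggered negative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative feedback adds a lobe of inverted polarity to a monophasic receptive field. We ask how many lobes, and how many relevant stimulus directions, it can add. We study linear-nonlinear Poisson neurons driven from rest by Gaussian white noise, with a non-negative intrinsic filter of finite duration, a smooth increasing nonlinearity of maximal slope $L$, and exponentially decaying feedback of strength $g$. One explicit number $g_*$ governs both counts. For perfect (deterministic) feedback and a log-concave filter, the spike-triggered average is exactly biphasic at all baselines and contrasts, in all trials longer than twice the filter, if and only if $gL\le g_*$. The effective filter of the corresponding linear model has either two phases or infinitely many. For perfect feedback, no stimulus direction ever has increased spike-triggered variance if and only if $gL\le g_*$ and the nonlinearity is both convex and log-concave. Infinitely many directions then have reduced variance. For a class of nonlinearities that includes the logistic and softplus functions, the biphasic law also holds when feedback is carried by the spikes of $N$ neurons. It suffices that $gL<g_*$ and that $N$ exceed a bound independent of baseline, contrast and duration. For weak feedback, $N=1$ is enough.

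*Keywords:* Receptive field · Feedback · Spike-triggered covariance · Hawkes process

## I. Introduction

Sensory neurons are routinely characterized by the stimuli that precede their spikes, and two counts summarize the outcome. The number of phases of the spike-triggered average separates cells that follow a stimulus from cells that follow its changes. The number and signs of the modes of the spike-triggered covariance indicate which stimulus directions matter.

Both statistics are affected by the cell's own activity. Pillow and Simoncelli [2] showed that spike generation biases the average in a contrast-dependent way. Schwartz, Chichilnisky and Simoncelli [3] related negative covariance modes to gain control. In simulations of an integrate-and-fire neuron, Agüera y Arcas and Fairhall [4] found that ever more modes emerge as data accumulate, all of them negative.

Urdapilleta and Samengo [1] studied Poisson neurons in which the stimulus and the feedback pass through the same intrinsic filter. They computed the effective filter of the linear model and showed, in examples, that it becomes biphasic and eventually oscillatory as feedback grows. They treated a static nonlinearity by linearization, and finite populations only in the linear model.

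With both a nonlinearity and actual spikes, their model is an inhibitory nonlinear Hawkes process. The statistics of such processes can be expanded in the fluctuations [5], and coupling arguments under a contraction condition [6] bound the size of the response to an inserted spike [7]. These methods do not determine its sign. An extra spike suppresses later spikes, whose absence in turn releases the cell from inhibition.

To our knowledge, the two counts have not been determined for this model. Here we find the feedback strength up to which they are independent of the stimulus, for monophasic filters of finite duration and smooth nonlinearities of bounded slope. We first treat perfect feedback, counting phases for log-concave filters (Theorem 1) and modes for general monophasic filters (Theorem 2). We then extend the count of phases to finite populations, under a further condition on the nonlinearity (Theorem 3). The threshold itself is the classical non-oscillation threshold of a delay equation [8, 9]. What is new is that it controls reverse correlation at arbitrary contrast, and that it survives spiking noise uniformly in time.

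## II. Results

### A. Theoretical description of the experiment

Following [1], the firing rate is $r(t)=f(q(t))$, where

$$q(t)=r_0+\int h(\tau)\,[s(t-\tau)-g\,x(t-\tau)]\,d\tau ,\qquad g>0. \tag{1}$$

The feedback signal decays at rate $a=1/\tau_{\rm d}>0$. Under *perfect* feedback, $dx=(-ax+r)\,dt$. Under *imperfect* feedback, $dx=-ax\,dt+d\mathcal N/N$, where $\mathcal N$ counts the spikes of $N$ neurons and has intensity $Nr$.

Throughout, we make two assumptions.

- The filter $h\ge0$ has bounded variation and area $H>0$. The smallest closed interval outside which it vanishes almost everywhere is $[\tau_0,\tau_{\rm m}]\subset[0,\infty)$.
- The nonlinearity $f>0$ is $C^2$, with $f'>0$, $L=\sup f'<\infty$ and $f''$ bounded.

OFF cells follow by reversing the signs of $h$, $g$ and $s$. Since $f$ is positive and increasing, $\inf f'=0$.

For $t\le0$ the cell rests at its operating point $q_0$, with $s=0$ and $x=\tau_{\rm d}f(q_0)$. The relation $r_0=q_0+gH\tau_{\rm d}f(q_0)$ shows that every $q_0$ is obtained from some baseline. On $[0,T]$ the stimulus is white noise $s=\sigma\dot W$ of contrast $\sigma>0$. An *experiment* is a triple $(r_0,\sigma,T)$ with $T>2\tau_{\rm m}$.

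Define

$$e_u(t)=e^{-a(t-u)}\mathbf 1_{t\ge u},\qquad K_u=\int h(\tau)\,e_{u+\tau}\,d\tau,\qquad K=K_0 .$$

Then $K'+aK=h$, $K(0)=0$ and $0\le K\le H$. For perfect feedback, Eq. (1) becomes

$$q=z-g\,K*f(q),\qquad z=z_0+h*s,\qquad z_0(t)=q_0+gf(q_0)\int_0^tK. \tag{2}$$

For imperfect feedback, $f(q)\,dt$ is replaced by $d\mathcal N/N$ in the convolution. Because $h$ has bounded variation, the *drive* $z$ is continuous and depends continuously on $W$ in the uniform norm.

The ensemble of stimuli preceding a spike at time $T$ is obtained by weighting with $r(T)/\bar r$, where $\bar r=\mathbb E\,r(T)$. Let $S(\tau)$ be its mean at lag $\tau\in[0,T]$, and let $\Delta C$ be its covariance minus the prior covariance. The operator $\Delta C$ is compact, being a multiple of the second Wiener kernel of $r(T)$ minus a term of rank one. Its nonzero eigenvalues, counted with multiplicity, are the *modes*. A function has *at least $n$ phases* if its integrals over some intervals $I_1<\dots<I_n$ are nonzero and alternate in sign.

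Let $V(z)$ be the expected value of $r(T)$ given the drive. For $\phi\in L^2(0,T)$, put $v=h*\phi$ and $\Psi(\alpha)=\log\mathbb E\,V(z+\alpha v)$. The Cameron–Martin formula for the shift of a Gaussian measure gives the standard identities

$$\int_0^TS(T-t)\,\phi(t)\,dt=\sigma^2\Psi'(0),\qquad \langle\phi,\Delta C\phi\rangle=\sigma^4\Psi''(0). \tag{3}$$

### B. The threshold

Define

$$\Phi(y)=\int h(\tau)\,e^{(a+y)\tau}d\tau,\qquad g_*=\max_{y>0}\frac{y}{\Phi(y)}. \tag{4}$$

Let $\lambda$ be a maximizer and put $\rho=a+\lambda$. Then

$$g_*\Phi(\lambda)=\lambda,\qquad g_*\Phi'(\lambda)=1. \tag{5}$$

The next two lemmas are versions of classical facts on delay equations [8]. The first is the idea behind the exponential ordering of Smith and Thieme [9].

**Lemma 1.** *Let $b$ be measurable with $0\le gb\le g_*$, and let $j_u$ be the causal solution of $j_u=e_u-gK*(bj_u)$. For $t\ge u$,*

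$$j_u>0,\qquad -\rho j_u\le j_u'\le-aj_u .$$

*Proof.* We may set $b=0$ before $u$. After $u$, we have $j_u'=-aj_u-gh*(bj_u)$. Put $y=e^{\rho(t-u)}j_u$ and $k_t(\tau)=gh(\tau)e^{\rho\tau}b(t-\tau)$, so that $\int k_t\le\lambda$. Then

$$y'(t)=\Big(\lambda-\int k_t\Big)\Big(1+\int_u^ty'\Big)+\int_0^{t-u} k_t(\tau)\Big(\int_{t-\tau}^ty'\Big)d\tau .$$

This is a Volterra equation for $y'$ with bounded non-negative kernel and forcing, so $y'\ge0$. Hence $j_u>0$ and $j_u'\ge-\rho j_u$. Positivity gives the upper bound. ∎

**Lemma 2.** *Let $G_\gamma$ solve $G_\gamma=K-\gamma K*G_\gamma$. If $\gamma>g_*$, then $G_\gamma$ takes both signs at arbitrarily large times.*

*Proof.* The Laplace transform of $G_\gamma$ is $\tilde h(p)/[p+a+\gamma\tilde h(p)]$. By Eq. (4), the denominator is positive for all real $p$. The quotient tends to $1/\gamma$ as $p\to-\infty$.

Suppose that $G_\gamma$ is eventually of one sign. By Landau's theorem [10], a finite abscissa of convergence would be a singularity, so the Laplace integral converges for all $p$. It can stay bounded as $p\to-\infty$ only if $G_\gamma$ eventually vanishes. Let $t_1>0$ be the right end of its support.

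Titchmarsh's theorem [11] states that the extreme points of compact supports add under convolution. Thus the support of $h*G_\gamma$ extends to $\tau_{\rm m}+t_1$. But $\gamma h*G_\gamma=h-G_\gamma'-aG_\gamma$ vanishes beyond $\max(\tau_{\rm m},t_1)$, a contradiction. ∎

### C. Neuron models with perfect feedback

Put $b=f'(q)$, and let $R$ be the inverse of $v\mapsto v+gK*(bv)$. On $[0,T]$, the operator $R-I$ has a kernel that is bounded uniformly in the stimulus. Define

$$G(u)=(RK_u)(T)=\int h(\tau)\,j_{u+\tau}(T)\,d\tau .$$

If $gL\le g_*$, Lemma 1 shows that, for every stimulus, $G\ge0$ and $G(u)>0$ when $T-u>\tau_0$. Differentiating Eq. (2) with respect to $z$ in the direction $v$ gives

$$Dq(T)[v]=(Rv)(T)=v(T)-g\int_0^TG\,b\,v\,du, \tag{6}$$

$$D^2q(T)[v,v]=-g\int_0^TG\,f''(q)\,(Rv)^2\,du. \tag{7}$$

#### 1. Number of phases

The effective filter of the linear model in [1] is the causal solution of $h^{\rm fb}=h-gK*h^{\rm fb}$.

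**Theorem 1.** *Let feedback be perfect and $h$ log-concave.*

*(a) If $gL\le g_*$, then $S$ has exactly two phases in every experiment.*

*(b) The filter $h^{\rm fb}$ has exactly two phases if $g\le g_*$, and infinitely many otherwise.*

*(c) If $gL>g_*$, then for every $n$ there is an experiment in which $S$ has at least $n$ phases.*

*Proof.* (a) Equations (3) and (6) give

$$\frac{\bar r}{\sigma^2}\,S=\beta h-h*\nu, \tag{8}$$

with $\beta=\mathbb E\,b(T)>0$ and $\nu(\xi)=g\,\mathbb E[b(T)\,(Gb)(T-\xi)]$. The function $\nu$ is bounded, non-negative, and positive for $\xi>\tau_0$.

We now use the sign-change argument for log-concave kernels [12, 13]. For each $\xi>0$, the ratio $h(\tau-\xi)/h(\tau)$ is nondecreasing on $(\tau_0,\tau_{\rm m})$ and vanishes near $\tau_0$. Hence $(h*\nu)/h$ is nondecreasing there and tends to zero at $\tau_0$. So $S$ vanishes before $\tau_0$, is positive just after it, and is non-positive from some lag onwards, with no other change of sign. Indeed, beyond $\tau_{\rm m}$ only the term $-h*\nu$ remains. That term is strictly negative beyond $2\tau_{\rm m}$.

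(b) We have $h^{\rm fb}=h-gh*G_g=G_g'+aG_g$. If $g\le g_*$, the argument of (a) applies with $b\equiv1$. If $g>g_*$ and $h^{\rm fb}$ had finitely many phases, then $e^{a\tau}G_g(\tau)$ would be eventually monotone. This contradicts Lemma 2.

(c) Choose $q_0$ with $\gamma=gf'(q_0)>g_*$. As $\sigma\to0$, we have $q\to q_0$ uniformly and $G(u)\to G_\gamma(T-u)$ boundedly. The right side of Eq. (8) therefore tends to $f'(q_0)(h-\gamma h*G_\gamma)$. By (b), this limit has at least $n$ phases if $T$ is large. They persist for small $\sigma$. ∎

#### 2. Number and sign of the covariance modes

Without feedback, $\Delta C$ has at most one mode. With feedback, Eq. (7) brings in one squared filter for each past instant.

**Theorem 2.** *For perfect feedback, the following are equivalent.*

*(i) In no experiment does $\Delta C$ have a positive mode.*

*(ii) The function $f$ is convex, $\log f$ is concave, and $gL\le g_*$.*

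*Under (ii), there are infinitely many negative modes in every experiment. If $gL>g_*$, some experiment has infinitely many modes of each sign.*

*Proof that (ii) implies (i).* By Eq. (7), $q(T)$ is concave in $z$. Since $\log f$ is concave and increasing, $V$ is log-concave. Replace $W$ by a piecewise linear interpolation, so that $z$ is an affine function of a Gaussian vector. Marginals of log-concave functions are log-concave (Prékopa [14]), so $\Psi$ is concave. Concavity survives refinement of the interpolation by dominated convergence, because $V\le f(\sup z)$. Equation (3) now gives $\Delta C\le0$. ∎

The remaining assertions are proved in Appendix A.

### D. Neuron models with imperfect feedback

With actual spikes, an inserted spike can raise the later rate in individual realizations. The next result shows that it cannot do so on average. We assume that $f$ is smooth and that there are constants $c_k$ with

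$$|f^{(k)}|\le c_kf'\qquad(k\ge2). \tag{9}$$

The logistic function and the softplus function $\log(1+e^q)$ both qualify.

**Theorem 3.** *Assume Eq. (9) and fix $\theta\in(0,1)$. There is $\eta>0$, depending only on $h,\tau_{\rm d},f,\theta$, such that (a) and (b) hold whenever*

$$gL\le\theta g_*\qquad\text{and}\qquad g\le\eta N^{1/4}.$$

*(a) For every bounded drive and every spike history, an extra spike at time $u$ does not raise the expected rate at any later time. It strictly lowers it after $u+\tau_0$.*

*(b) If $h$ is log-concave, $S$ has exactly two phases in every experiment.*

*Conversely, if $h$ is log-concave and $gL>g_*$, then for every $n$ there is an experiment in which $S$ has at least $n$ phases for all large $N$.*

*Proof.* Let $\Gamma_u/N$ be the drop in the expected rate at $T$ caused by an extra spike at $u$. Appendix B proves that $0\le\Gamma_u\le\lambda$, that $\Gamma_u>0$ for $T-u>\tau_0$, and that

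$$DV[v]=\mathbb E\Big[b(T)v(T)-\int_0^Tb(u)\,\Gamma_u\,v(u)\,du\ \Big|\ z\Big]. \tag{10}$$

This gives (a). It also gives Eq. (8) with $\nu(\xi)=\mathbb E[b(T-\xi)\Gamma_{T-\xi}]$, so (b) follows as in Theorem 1.

For the converse, take the experiment of Theorem 1(c). Given $z$, the noise term $K*(d\mathcal N/N-r\,dt)$ has variance at most $H^2Tf(\sup z)/N$. By Gronwall's inequality, $r(T)$ converges in mean square to its value under perfect feedback. The integrals of $S$ over the $n$ intervals therefore converge, and eventually keep their signs. ∎

## III. Discussion and conclusions

The threshold can lie well below the onset of instability. Take $\tau_{\rm d}=100$ ms and a Gaussian filter with $H=2.506$, latency 5 ms and standard deviation 1 ms, truncated to $[0,10]$ ms. These values reproduce the instability at $g\approx0.1346$ reported in [1]. Equation (4) gives $g_*\approx0.027$, so the linear filter acquires infinitely many phases at a fifth of that coupling. Moreover, $g_*H\tau_{\rm d}\approx6.9$. Theorem 3 thus reaches far beyond the contraction regime $gLH\tau_{\rm d}<1$.

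The results also constrain the interpretation of data. For a log-concave filter and perfect feedback, a third phase at any contrast implies $gL>g_*$. A long series of negative modes, on the other hand, need not indicate many suppressive pathways, since one filter and one feedback variable already produce infinitely many. This is a rigorous counterpart, in a different model, of the observation in [4]. The nonlinearities singled out by Theorem 2 are the convex and log-concave ones, which Paninski [15] introduced to guarantee a concave log-likelihood.

Log-concavity of $h$ cannot simply be dropped: for $h=\mathbf 1_{[0,1]}+\mathbf 1_{[2,3]}$ and small $g$, the filter $h-gh*G_g$ has four phases. Theorem 2 is proved only for perfect feedback. Theorem 3 leaves open the boundary $gL=g_*$, and Eq. (9) excludes the error-function sigmoids of [1], which Theorems 1 and 2 do cover. Finally, our experiments have finite duration. The properties "at most two phases" and "no positive mode" pass to any weak limit as $T\to\infty$, but we make no claim about stationary states above the threshold.

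## Appendix A: Covariance modes

By Eq. (3), $\langle\phi,\Delta C\phi\rangle=\sigma^4Q(h*\phi)/\bar r$, where

$$Q(v)=\mathbb E\big[f''(q(T))\,(Rv)(T)^2+b(T)\,D^2q(T)[v,v]\big]-\big(\mathbb E[b(T)(Rv)(T)]\big)^2/\bar r .$$

Equations (6) and (7) show that $Q$ extends continuously to pairs $(v,v(T))\in L^2(\tau_0,T)\times\mathbb R$.

**Density.** For any $T>\tau_0$, the pairs arising from $v=h*\phi$ are dense. Indeed, a pair orthogonal to all of them defines, in the lag variable, a measure $\mu$ on $[0,T-\tau_0]$ with $h*\mu=0$ on $(0,T)$. Its only possible atom is at $0$. Titchmarsh's theorem forces $\mu=0$.

**Counting.** On pairs with $v(T)=0$, the form $Q$ equals $\int m\,v^2$ plus a form with bounded kernel, where

$$m(u)=-g\,\mathbb E\big[b(T)\,G(u)\,f''(q(u))\big].$$

The function $m$ is continuous. Suppose $m\ge c>0$ on an interval $I\subset(\tau_0,T)$. The remainder is compact, so $Q(v)\ge c\|v\|^2/2$ on a subspace of finite codimension in $L^2(I)$. By density, $\Delta C$ is positive definite on subspaces of every finite dimension. The same argument applies to negative values. Hence *each sign taken by $m$ on $(\tau_0,T)$ is the sign of infinitely many modes*.

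**Negative modes under (ii).** Fix $u\in(\tau_0,T-\tau_0)$. For the drive $z_0+\alpha v$, Gronwall's inequality gives

$$|q(u)-q_0-\alpha v(u)|\le C|\alpha|\,\|v\|_{L^2(0,u)},$$

with $C$ independent of $\alpha$ and $v$. By density, with $u$ in place of $T$, we can choose $v=h*\phi$ with $v(u)=1$ and arbitrarily small norm. Then $q(u)$ sweeps all of $\mathbb R$ as $\alpha$ varies.

Since $q(u)$ is continuous in $W$ and Wiener measure has full support, $q(u)$ visits every open interval with positive probability. The convex function $f$ is not affine, so $f''>0$ on some interval. As $G(u)>0$, we obtain $m(u)<0$.

**Necessity of (ii).** As $\sigma\to0$,

$$m(u)\to-\gamma f''(q_0)\,G_\gamma(T-u),\qquad\gamma=gf'(q_0).$$

We consider the three ways in which (ii) can fail.

- If $gL>g_*$, there is a $q_0$ with $\gamma>g_*$ and $f''(q_0)\ne0$, because $f'$ takes every value in $(0,L)$. By Lemma 2, $m$ takes both signs on $(\tau_0,T)$ for large $T$ and small $\sigma$.
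- If $f''(q_0)<0$ for some $q_0$, then $m$ takes positive values for large $T$ and small $\sigma$. Indeed, $G_\gamma$ is somewhere positive by Lemma 1 or Lemma 2.
- If $(\log f)''(q_0)>0$ for some $q_0$, the limiting form $Q$ takes the value $f(q_0)(\log f)''(q_0)>0$ at the pair $(0,1)$. By density it is positive at some $h*\phi$, and this persists for small $\sigma$.

In each case there is a positive mode. This completes the proof of Theorem 2. ∎

## Appendix B: Sign of the response to one spike

The aim is to show that the effect of a whole spike is close, in relative terms, to its linearization, even at lags where both are exponentially small.

**Setting.** Put $\epsilon=g/N\le\eta$. Start the process at time $t$ with a bounded measurable drive $z$, into which earlier spikes are absorbed. At time $u$ the drive has become

$$Z_u=z-\epsilon\sum_{t<t_i\le u}K_{t_i},$$

and $q(u)=Z_u(u)$. Let $V_t(z)=\mathbb E f(q(T))$, which depends only on $z|_{[t,T]}$. In this appendix, expectations are over spikes, and functions inside them are evaluated at the current drive. Write

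$$\delta F(z)=F(z-\epsilon K_u)-F(z),\qquad \overline F(z)=\int_0^1F(z-\alpha\epsilon K_u)\,d\alpha .$$

The drift of $F_u(Z_u)$ is $\mathcal LF=\partial_uF+Nf(z(u))\,\delta F$, and $\mathcal LV=0$. Define

$$\Gamma_u=-N\,\delta V_u=g\,\overline{DV_u}[K_u],\qquad Y_u=DV_u[e_u],$$

with $Y_u=0$ for $u>T$. Differentiating $\mathcal LV=0$ in fixed directions gives

$$\mathcal L\,DV[v]=b\,v(u)\,\Gamma,\qquad \mathcal LY=aY+b\,\Gamma, \tag{B1}$$

$$\mathcal L\,D^2V[v,w]=f''\,v(u)w(u)\,\Gamma+gb\,\overline{D^2V}\big[K_u,\ v(u)w+w(u)v\big]. \tag{B2}$$

Integrating the first identity in Eq. (B1) yields Eq. (10).

To justify these operations, fix $M$ and consider drives $z\le M$, a set preserved by spikes. The spike count is dominated by a Poisson variable of mean $Nf(M)T$. Equation (9) implies $f'\le c_2f$ and $f'(y+y')\le e^{c_2|y'|}f'(y)$. The expansion of $V_u(z)-f(z(T))$ over spike configurations can thus be differentiated term by term. For $k\ge1$, the derivatives $D^kV_u$ are integrals against finite measures and, using also $\mathcal LV=0$,

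$$\|D^kV_u\|+\|\partial_uD^kV_u\|\le A'f'(z(T)). \tag{B3}$$

Here directions carry the uniform norm, and $A'$ may depend on $k,N,T,M$. We use Eq. (B3) only for finiteness and continuity.

**The induction.** Let $\mathcal E_u$ be the convex set of directions $\int e_{u'}\,\mu(du')$, where $\mu\ge0$ has mass at most one on $[u,u+\tau_{\rm m}]$. Then $K_u\in H\mathcal E_u$. Restriction to $[u',\infty)$ maps $\mathcal E_u$ into $\mathcal E_{u'}$ for $u'\ge u$, and into $e^{-a\tau_{\rm m}}\mathcal E_{u'}$ for $u'=u+2\tau_{\rm m}$. Let $|D^kV_u|$ denote the supremum of the absolute value over arguments in $\mathcal E_u$.

Suppose that, for all $u\in[t_0,T]$ and $z\le M$,

$$Y_u>0,\qquad L\Gamma_u\le\lambda Y_u,\qquad |D^2V_u|\le BY_u. \tag{B4}$$

This holds for $t_0=T$ if $B\ge c_2$. We show that, for suitable $B$ and $\eta$, the constants $\lambda$ and $B$ improve to $\sqrt\theta\,\lambda$ and $B/2$. Below, constants $A$ depend only on $h,a,f,\theta$, and constants $A_B$ may also depend on $B$. Recall that $g\le g_*/L$.

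**Step 1: first derivatives.** By Eqs. (B1) and (B4), $\mathcal LY\le\rho Y$. Hence, for $u'\ge u$,

$$0\le DV_u[e_{u'}]=\mathbb E\,Y_{u'}\le e^{\rho(u'-u)}Y_u, \tag{B5}$$

and the first inequality is strict if $u'\le T$. It follows that $\Gamma_u\ge0$, strictly so when $T-u>\tau_0$. Then $\mathcal LY\ge0$, so $Y_u\le\mathbb E\,b(T)\le L$ and $\Gamma_u\le\lambda$. The event of no spikes gives

$$Y_u\ge e^{-\rho T}\,\mathbb E\,b(T)\ge e^{-(\rho+Nf(M))T}f'(z(T)). \tag{B6}$$

The last bound in Eq. (B4) implies

$$e^{-B\alpha}\le Y_u(z-\alpha v)/Y_u(z)\le e^{B\alpha}\qquad(v\in\mathcal E_u,\ \alpha\ge0). \tag{B7}$$

In particular, $|\delta Y|\le A_BY/N$. Take $\eta$ so small that $e^{BH\eta}\le\theta^{-1/2}$. Equations (5), (B5) and (B7) give the first improvement:

$$L\Gamma_u\le gL\,\Phi(\lambda)\,\overline Y_u\le\sqrt\theta\,\lambda Y_u .$$

**Step 2: smoothing by spiking noise.** We claim that

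$$|D^3V_u|\le A_BN^{3/4}\,Y_u. \tag{B8}$$

Let $C_k$ be the supremum of $|D^kV_u[v,\dots,v]|/Y_u$ over $u\in[t_0,T]$, $z\le M$ and $v\in\mathcal E_u$. It is finite by Eqs. (B3) and (B6). Also $C_1\le A$ and $C_2\le B$. Fix $n\ge4$ with $e^{(2\rho-na)\tau_{\rm m}}\le1/2$.

Given $u,z,v$, put $u'=\min(u+2\tau_{\rm m},T)$. Let $\Lambda(\alpha)$ be the likelihood-ratio process, started at $u$, of the spikes under $z+\alpha v$ relative to $z$. Then

$$V_u(z+\alpha v)=\mathbb E\big[\Lambda(\alpha)\,V_{u'}(Z_{u'}+\alpha v)\big], \tag{B9}$$

with $\Lambda$ evaluated at $u'$.

Let $\Lambda_i=\partial_\alpha^i\Lambda|_{\alpha=0}$, so that $\Lambda_0=1$. At a spike, $\Lambda$ is multiplied by $f(q+\alpha v)/f(q)$. For $1\le i\le n$, the process $\Lambda_i$ is therefore a martingale starting from zero, with jumps

$$|J_i|\le A\,\frac{f'}{f}\sum_{k<i}|\Lambda_k| .$$

Since $f'^2/f\le c_2L$, the drift of $\Lambda_i^2Y$ satisfies

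$$\Lambda_i^2\,\mathcal LY+Nf\big[J_i^2Y+(2\Lambda_iJ_i+J_i^2)\,\delta Y\big]\le A_BY\Big(\Lambda_i^2+N\sum_{k<i}\Lambda_k^2\Big).$$

Induction and Gronwall's inequality give $\mathbb E[\Lambda_i^2Y]\le A_BN^iY_u$ on $[u,u']$. By Cauchy–Schwarz and Eq. (B5), $\mathbb E[|\Lambda_i|Y]\le A_BN^{i/2}Y_u$.

Differentiate Eq. (B9) $n$ times, and consider the term in which $k$ derivatives fall on $V_{u'}$.

- For $k=0$, both factors are martingales. The term equals $\mathbb E\int NfJ_n\,\delta V=-\mathbb E\int fJ_n\Gamma$, and is bounded by $A_BN^{(n-1)/2}Y_u$.
- For $0<k<n$, it is bounded by $A_BN^{(n-k)/2}C_kY_u$.
- For $k=n$, it is bounded by $C_nY_u/2$ if $u'=u+2\tau_{\rm m}$, by the choice of $n$. If $u'=T$, it is bounded by $AY_u$, by Eq. (9).

Consequently,

$$C_n\le A_B\Big(N^{(n-1)/2}+\sum_{k=1}^{n-1}N^{(n-k)/2}C_k\Big). \tag{B10}$$

Apply the Landau–Kolmogorov interpolation inequality to $\alpha\mapsto V_u(z-\alpha v)$ on $[0,\ell]$, with $\ell\le1$. Together with Eq. (B7), it gives

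$$C_k\le A_B\big(\ell^{k_1-k}C_{k_1}+\ell^{k_2-k}C_{k_2}\big),\qquad1\le k_1\le k\le k_2\le n .$$

Take $(k_1,k_2)=(1,n)$ and $\ell=cN^{-1/2}$. If $c$ is small, depending only on the constants $A_B$, the terms containing $C_n$ on the right of Eq. (B10) can be absorbed on the left. Thus $C_n\le A_BN^{(n-1)/2}$, and the same interpolation gives $C_4\le A_BN^{3/2}$.

Now $(k_1,k_2)=(2,4)$ and $\ell=N^{-3/4}$ give $C_3\le A_BN^{3/4}$. By polarization, $|D^3V_u|\le9C_3Y_u$, which proves Eq. (B8).

**Step 3: second derivatives.** We must bound $D^2V_t[e_{u_1},e_{u_2}]$ for $t\ge t_0$ and $t\le u_1\le u_2\le\min(t+\tau_{\rm m},T)$. It equals $\mathbb E\,D^2V_{u_1}[e_{u_1},e_{u_2}]$. By Eq. (B5), we may therefore assume $u_1=t$, at the cost of a factor $e^{\rho\tau_{\rm m}}$.

Let $j_i$ be the solution $j_{u_i}$ of Lemma 1 for the random gain $b(u)=f'(q(u))$. Define the adapted directions

$$w_i(u)=e_{u_i}-g\int_t^ub(u')\,j_i(u')\,K_{u'}\,du' .$$

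The direction $w_i(u)$ takes the value $j_i(u)$ at time $u$. For $u\ge u_i$, its restriction to $[u,\infty)$ is

$$j_i(u)\,e_u-\int_0^{\tau_{\rm m}}p(\xi)\,e_{u+\xi}\,d\xi,\qquad p(\xi)=g\int_{u_i}^u(bj_i)(u')\,h(u+\xi-u')\,du'\ge0 .$$

Lemma 1 gives $j_i(u')\le e^{\rho(u-u')}j_i(u)$. The second identity in Eq. (5) then yields

$$\int p(\xi)e^{\rho\xi}d\xi\le gL\,\Phi'(\lambda)\,j_i(u)\le\theta j_i(u).$$

Thus $w_1(u)$ is a difference of two elements of $j_1(u)\mathcal E_u$. For all $u\ge t$, the direction $w_2(u)$ is a difference of two elements of $Ae^{-a(u-t)}\mathcal E_u$, and $j_2(u)\le Ae^{-a(u-t)}$. Moreover, Eq. (B5) gives

$$DV_u[w_1(u)]\ge(1-\theta)\,j_1(u)\,Y_u. \tag{B11}$$

By Eq. (B1), the drift of $DV_u[w_1(u)]$ is $gbj_1(\overline{DV}-DV)[K_u]$. Its absolute value is at most $A_B\epsilon j_1Y$. Reduce $\eta$ so that $A_B\eta\le(1-\theta)a/2$. Equation (B11) and Gronwall's inequality give

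$$\mathbb E[j_1(u)Y_u]\le(1-\theta)^{-1}e^{a(u-t)/2}\,Y_t. \tag{B12}$$

By Eq. (B2), the drift of $D^2V_u[w_1(u),w_2(u)]$ is

$$f''j_1j_2\,\Gamma+gb\,\big(\overline{D^2V}-D^2V\big)\big[K_u,\ j_1w_2+j_2w_1\big].$$

We have $|f''|\Gamma\le c_2\lambda Y$, and Eq. (B8) controls the second term. The drift is therefore bounded in absolute value by

$$\big(A+A_B\,\epsilon N^{3/4}\big)\,e^{-a(u-t)}j_1(u)\,Y_u .$$

The terminal value $f''(q(T))j_1(T)j_2(T)$ is bounded by $Ae^{-a(T-t)}j_1(T)Y_T$. Integrating with the help of Eq. (B12), and using $\epsilon N^{3/4}\le\eta$, we obtain

$$|D^2V_t|\le(A_0+A_B\eta)\,Y_t ,$$

where $A_0$ does not depend on $B$. Choose first $B=4\max(A_0,c_2)$, and then $\eta$ small. This gives the second improvement, $|D^2V_t|\le BY_t/2$. Neither $B$ nor $\eta$ depends on $N$, $T$ or $M$.

**Step 4: continuation.** Let $u\in[t_0-d,t_0]$ and $v,w\in\mathcal E_u$. By Eq. (B3) and the Lipschitz continuity of $K$, the quantities $Y_u$, $\Gamma_u$ and $D^2V_u[v,w]$ differ from their values at $t_0$ by $O(d)\,f'(z(T))$. The two improvements and Eq. (B6) therefore extend Eq. (B4) to $[t_0-d,T]$, for some $d>0$ independent of $t_0$. Finitely many steps reach time zero. Since $M$ was arbitrary, the bounds on $\Gamma_u$ from Step 1 hold for every bounded drive. ∎
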